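# Lower and upper limits on network size for the linear fluctuation-dissipation theory of the Wilson-Cowan model at low activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear noise approximation, the response of a neural network can be computed from its spontaneous correlations. For the imbalanced Wilson-Cowan model, Nandi *et al.* proposed that this theory applies once the number of neurons $N$ exceeds $\Sigma_0^{-2}$, where $\Sigma_0$ is the activity. We prove necessary and sufficient conditions in the monostable low-activity phase of their phase diagram, for equal populations, vanishing external field and bounded time intervals. When both populations are active, the condition is $N\gg\Sigma_0^{-1}$. On the line where the excitatory population falls silent, it is $N\gg\Sigma_0^{-3}$. Beyond that line, the theory holds only in the window $\Sigma_0^{-1}\ll N\ll\Sigma_0^{-2}$. Above the window, correlation and response functions both converge to their linear predictions, yet the error of the Gaussian fluctuation-dissipation relation grows as $N\Sigma_0^2$, with a coefficient that we compute. In this silent region, any estimator of the response needs a spontaneous recording exponentially long in $N\Sigma_0$.

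## I. Introduction

Neural networks are active even when they are not stimulated, and one would like to infer from this activity how they will react to a stimulus. Fluctuation-dissipation relations (FDRs) offer a way to do so [1]. For a linear Langevin equation with drift matrix $A$, the response matrix $R$, the correlation matrix $C$ and the covariance $\sigma=C(0)$ satisfy

$$R(t)=C(t)\sigma^{-1}=e^{At}.\tag{1}$$

We call the first equality the FDR, and both equalities together the *linear theory*. Sarracino *et al.* [2] applied it to brain recordings through the stochastic Wilson-Cowan model [3,4].

Nandi, de Candia, Sarracino, Herrmann and de Arcangelis [5] extended the theory to imbalanced networks. At a point with activity $\Sigma_0\sim10^{-7}$, their simulations matched it only for $N\sim10^{14}$. They proposed the criterion

$$N>\Sigma_0^{-2}.\tag{2}$$

Since this size far exceeds that of a brain, it matters how much the criterion can be improved.

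General limit theorems [6–8] treat fixed smooth rates. They do not cover a fixed point that approaches the kink of the activation function, nor the inversion of a covariance whose limit is singular. The role of the kink in the Wilson-Cowan phase diagram was analyzed in Ref. [9], and finite-size effects are reviewed in Ref. [10]. That rectification matters when the mean input is comparable to its noise is discussed, for recurrent networks, in Ref. [11]. Nearly singular covariances are a known practical obstacle to using Eq. (1) in climate models [12]. To our knowledge, Eq. (2) has been neither proved nor replaced.

Here we replace it in the monostable low-activity phase, working with the exact Markov process and equal populations. For fixed weights and vanishing field we obtain the following.

| Weights | Eq. (1) holds asymptotically if and only if | Criterion (2) is |
|---|---|---|
| $w_{EI}<w_{EE}$ | $N\gg\Sigma_0^{-1}$ | too strong |
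| $w_{EI}=w_{EE}$ | $N\gg\Sigma_0^{-3}$ | too weak |
| $w_{EI}>w_{EE}$ | $\Sigma_0^{-1}\ll N\ll\Sigma_0^{-2}$ | reversed |

The last row describes an open region of parameters in which no lower bound on $N$ can guarantee the FDR.

Section II defines the model and Sec. III describes its fixed points. Sections IV and V treat correlations and responses, Sec. VI treats the FDR, and Sec. VII concludes. The proofs are in the Appendix.

## II. The stochastic Wilson-Cowan model

The network is fully connected, with $n$ excitatory and $n$ inhibitory neurons, so $N=2n$. The numbers of active neurons are $X=(k,l)$, and $x=X/n=(E,I)$. We abbreviate the positive weights as

$$a=w_{EE},\quad b=w_{EI},\quad c=w_{IE},\quad d=w_{II},\qquad D=bc-ad.$$

For a field $h>0$, the inputs are

$$S_E=aE-bI+h,\qquad S_I=cE-dI+h.$$

The counts $k$ and $l$ decrease by one at rates $\alpha k$ and $\alpha l$. They increase by one at rates

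$$r_E=(n-k)f(S_E),\qquad r_I=(n-l)f(S_I),$$

where $f(s)=\tanh s_+$ and $s_\pm=\max(\pm s,0)$. The deterministic equation is $\dot x=F(x)$, with

$$F=\big(-\alpha E+(1-E)f(S_E),\ -\alpha I+(1-I)f(S_I)\big).$$

As in Ref. [5], we impose

$$a=d+\alpha$$

and vary $b$ and $c$. That work uses $a=6.95$, $d=6.85$, $\alpha=0.1$, $b=d+\delta EI$ and $c=a+\delta IE$. We allow any $\alpha,d>0$.

The *monostable low-activity phase* $\mathcal Q$ consists of the pairs $(b,c)$ such that $D>0$ and, at $h=0$, the origin is the only zero of $F$ in $[0,1]^2$. We divide it into

$$\mathcal Q_-=\mathcal Q\cap\{b\le a\},\qquad \mathcal Q_+=\mathcal Q\cap\{b>a\}.$$

### A. Correlation and response functions

The empty state can be reached from every state, so the stationary law is unique. We denote stationary averages by $\langle\cdot\rangle$ and set

$$C_{ij}(t)=\mathrm{Cov}\big(X_i(t),X_j(0)\big),\qquad \sigma=C(0).$$

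The matrix $\sigma$ is invertible, because the states $(0,0)$, $(1,0)$ and $(0,1)$ all have positive probability.

The response $R_{ij}(t)$ is the mean change of $X_i(t)$ caused by activating one more neuron of population $j$ at time zero in the stationary network. Nothing is done if that population is fully active. Passing to the variables $\Sigma=(E+I)/2$ and $\Delta=(E-I)/2$ of Ref. [5] conjugates all three members of Eq. (1) by a fixed matrix.

### B. Asymptotic regime

We fix $T>0$ and consider $0\le t\le T$. The pair $(b,c)$ ranges over a fixed compact subset of $\mathcal Q_-$ or of $\mathcal Q_+$.

The positive constants $K,\kappa,h_0,\varepsilon_0$, and those implicit in $O(\cdot)$, depend only on this set, on $\alpha,d,T$, and on the order of any moment considered. They may change from line to line. We write $u\asymp v$ for $\kappa v\le u\le Kv$, put $\theta=nh$, and assume $h\le h_0$ throughout.

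A *weak-field sequence* is a sequence of such networks with $N\to\infty$ and $h\to0$. An equality *holds asymptotically* if the difference of its sides tends to zero uniformly on $[0,T]$.

## III. Fixed points

We first locate the fixed point and show that its stability does not deteriorate as the field vanishes.

**Lemma 1.** *The phase $\mathcal Q$ contains all weights with $b\ge a$ and $D>0$. It also contains point C of Ref. [5], where $\delta EI=-0.5$ and $\delta IE=4$.*

*In $\mathcal Q$ there is a unique fixed point $x_0=(E_0,I_0)$. Its activity $\Sigma_0$ and inputs $S_E^0,S_I^0$ satisfy $\Sigma_0\asymp I_0\asymp S_I^0\asymp h$. In $\mathcal Q_-$,*

$$x_0=\frac hD(a-b,\ c-d)+O(h^2),\qquad S_E^0\asymp h(a-b+h).$$

*In $\mathcal Q_+$,*

$$E_0=0,\qquad I_0=\frac ha+O(h^2),\qquad S_E^0=-\frac{b-a}{a}h+O(h^2).$$

*Every deterministic trajectory in $[0,1]^2$ obeys*

$$|x(t)-x_0|\le Ke^{-\kappa t}|x(0)-x_0|\qquad\text{for all }t\ge0.\tag{3}$$

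In particular, $\theta\asymp N\Sigma_0$. Stability controls the fluctuation $Y=X-nx_0$.

**Lemma 2.** *For every $p\ge2$, $\ \langle|Y|^p\rangle\le K(1+\theta)^{p/2}$.*

For large $\theta$, fluctuations are thus at most of order $\sqrt{N\Sigma_0}$. The argument for Eq. (2) takes them to be of order $\sqrt N$.

### A. Eigenvalues

The Jacobian of $F$ at $x_0$ is $A=A_*+O(h)$, where

$$A_*=\begin{pmatrix}d&-b\\c&-a\end{pmatrix}\ \text{in }\mathcal Q_-,\qquad A_*=\begin{pmatrix}-\alpha&0\\c&-a\end{pmatrix}\ \text{in }\mathcal Q_+.$$

The first matrix has trace $-\alpha$ and determinant $D$. The second has eigenvalues $-\alpha$ and $-a$. Both are stable. The covariance $\sigma_0$ of the linear noise approximation solves

$$A\sigma_0+\sigma_0A^{\mathsf T}+2\alpha n\,\mathrm{diag}(E_0,I_0)=0,\tag{4}$$

so $|\sigma_0|\asymp\theta$.

## IV. Correlation functions

Linearization requires the fluctuations to be small compared with the distance $m=n|S_E^0|$ to the kink of $f$. By Lemma 1, the relevant parameter is

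$$\varepsilon=\Big[N\Sigma_0\,\big(|a-b|+\Sigma_0\big)^2\Big]^{-1/2}\asymp\frac{\sqrt\theta}{m}.\tag{5}$$

**Theorem 1.** *If $\varepsilon\le\varepsilon_0$, then in both $\mathcal Q_-$ and $\mathcal Q_+$,*

$$|C(t)-e^{At}\sigma_0|\le K\varepsilon|\sigma_0|.$$

*In $\mathcal Q_-$, moreover, $|C(t)\sigma^{-1}-e^{At}|\le K\varepsilon$.*

This suggests an explanation for the size $10^{14}$ found at point C. To leading order in $h$, the variable $nS_E$ there has mean $2.74\times10^{-3}\,\theta$, and Eq. (4) gives it variance $9.43\,\theta$. Its distance from the kink is therefore $\sqrt{N/N_*}$ standard deviations, with

$$N_*\simeq2.5\times10^6/h.$$

At $h=10^{-6}$, the sizes $10^{10}$, $10^{11}$, $10^{12}$ and $10^{14}$ in Fig. 5 of Ref. [5] correspond to $0.06$, $0.2$, $0.6$ and $6.3$ standard deviations. The prefactor happens to be close to $1/h$, which makes the threshold look quadratic at this one value of the field.

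## V. Response functions

The same parameter controls the response, and here we also prove the matching lower bound on $N$.

**Theorem 2.** *In both $\mathcal Q_-$ and $\mathcal Q_+$, if $\varepsilon\le\varepsilon_0$, then*

$$|R(t)-e^{At}|\le K\varepsilon.$$

*Conversely, if $R(t)=e^{At}$ holds asymptotically along a weak-field sequence, then $\varepsilon\to0$.*

On the line $b=a$, which is $\delta EI=0.1$ in Ref. [5], inhibition cancels the external drive of the excitatory neurons to first order. The remaining input is of order $\Sigma_0^2$, while its fluctuations are of order $\sqrt{\Sigma_0/N}$. Comparing the two gives the exponent three.

## VI. Fluctuation-dissipation relations

In $\mathcal Q_-$, Theorems 1 and 2 give the FDR with error $O(\varepsilon)$. In $\mathcal Q_+$ they do not, because $\sigma_0$ is singular. The exact covariance is still invertible, and we can compute what the FDR predicts.

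**Theorem 3.** *In $\mathcal Q_+$, for $\varepsilon\le\varepsilon_0$,*

$$C(t)\sigma^{-1}-R(t)=\Gamma\,N\Sigma_0^2\,\big(e^{-at}-e^{-2at}\big)\begin{pmatrix}0&0\\1&0\end{pmatrix}+O\big((1+N\Sigma_0^2)(h+\varepsilon)\big),\tag{6}$$

*where*

$$\Gamma=\frac{2\alpha d}{a(2a+\alpha)}\Big(1-\frac ab\Big)^2>0.$$

*In particular, for fixed $t>0$ and any sufficiently small fixed $h$, the error of the FDR diverges linearly in $N$.*

In the variables $(\Sigma,\Delta)$, the matrix in Eq. (6) becomes $\frac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix}$. All four response functions are therefore mispredicted.

To see the mechanism, note that $C(t)\sigma^{-1}$ is the matrix of the least-squares regression of $X(t)$ on $X(0)$. Its excitatory column is determined by the rare times at which an excitatory neuron is active. Such a neuron fires only after the inhibitory count has dropped by an amount of order $N\Sigma_0$. During the recovery, the factor $n-l$ in $r_I$ produces a nonlinear drift of order $N\Sigma_0^2$. The regression attributes all of this drift to the single active excitatory neuron.

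Theorems 1–3 and Eq. (5) now give the classification announced in the Introduction.

**Corollary.** *Along a weak-field sequence, both equalities in Eq. (1) hold asymptotically if and only if*

- *$N\Sigma_0(a-b+\Sigma_0)^2\to\infty$, in $\mathcal Q_-$;*
- *$N\Sigma_0\to\infty$ and $N\Sigma_0^2\to0$, in $\mathcal Q_+$.*

Theorem 3 concerns exact stationary averages, which are sensitive to exponentially rare events. One might hope to do better with a recording of moderate length and a different estimator. The next result excludes this.

**Theorem 4.** *Consider two networks in $\mathcal Q_+$, with $\varepsilon\le\varepsilon_0$, that differ only in the values $c_1\ne c_2$ of $w_{IE}$. Their responses $R_{IE}(t)$ differ by*

$$(c_1-c_2)\,\frac{e^{-\alpha t}-e^{-at}}{d}+O(h+\varepsilon).$$

*For every $\tau>0$, the laws of their stationary trajectories on $[0,\tau]$ are within total variation distance $K(1+\tau)e^{-\kappa N\Sigma_0}$.*

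Hence, as $h\to0$ and $N\Sigma_0\to\infty$, no estimator based on a recording of length $o(e^{\kappa N\Sigma_0})$ is consistent for both networks.

## VII. Conclusions

In the monostable low-activity phase, the minimal size for the linear theory is set by the distance of the excitatory input from threshold. Where both populations are active, the exponent in Eq. (2) can be lowered to one, and no further. At the onset of excitatory silence it must be raised to three. In the silent region, $\Sigma_0^{-2}$ is the size at which the FDR stops working, although separate comparisons of $C$ and $R$ with the linear predictions show no sign of this.

These results have several limitations. They concern the Gaussian relation (1), and do not contradict generalized FDRs built from the exact stationary law [1]. They exclude bistable parameters and the curve $D=0$, which contains the balanced critical point. We have not computed $h_0$, so the numbers in Sec. IV are evaluations of asymptotic formulas. Finally, below the minimal size we prove that $R$ differs from $e^{At}$. This leaves open how close $R$ and $C\sigma^{-1}$ remain to each other there, where Ref. [5] reports numerical agreement.

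## Appendix

Let $\mathcal L$ be the generator of the process. The state space is finite, so $\langle\mathcal L\phi\rangle=0$ for every function $\phi$. We write

$$u=nS_E=ak-bl+\theta,\qquad W=\theta+k+l.$$

The jump rates of the two coordinates are $q_E=r_E+\alpha k$ and $q_I=r_I+\alpha l$. All rates are at most $KW$ and are Lipschitz in $X$, uniformly in $n$. Since $\varepsilon\ge\kappa\theta^{-1/2}$, the condition $\varepsilon\le\varepsilon_0$ makes $\theta$ as large as needed.

### A. Fixed points: proof of Lemma 1

We use the identities

$$bS_I=dS_E+DE+(b-d)h,\tag{A1}$$

$$\dot S_E=\alpha(h-S_E)+a(1-E)f(S_E)-b(1-I)f(S_I).\tag{A2}$$

At a fixed point, $E,I<1$, $(S_E)_+=g(E)$ and $(S_I)_+=g(I)$, where

$$g(s)=\operatorname{artanh}\frac{\alpha s}{1-s}=\alpha s+\alpha s^2+O(s^3)$$

is convex for $s\ge0$.

*Extent of $\mathcal Q$.* Let $h=0$. A fixed point with $E=0$ is the origin, and any other has $S_E>0$.

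Suppose $b\ge a$ and $D>0$, and take a state with $S_E\ge0$, $E>0$ and $I<1$. Then $I\le E$. Equation (A1) and concavity give $bf(S_I)>bf(dS_E/b)\ge df(S_E)$. Hence

$$\dot S_E<-\alpha S_E+\alpha(1-E)f(S_E)\le0,\tag{A3}$$

which excludes a nonzero fixed point.

At point C we have $b=6.35$, $c=10.95$ and $D=21.925$. A nonzero fixed point would satisfy $E>bI/a$, so $g(I)=S_I>(D/a)I\ge3I$. Since $g$ is convex and $g(0.9)<1.5$, this forces $I>0.9$. Then

$$\frac{0.1E}{1-E}\le g(E)<6.95E-5.715,$$

that is, $6.95E^2-12.565E+5.715<0$. This quadratic has negative discriminant, a contradiction.

*Expansions.* For $h>0$, fixed points exist because the square is invariant. By compactness and the definition of $\mathcal Q$, they tend uniformly to the origin as $h\to0$. Each has $I>0$, since $I=0$ would give $S_I>0$. Thus $S_I=g(I)$, which gives $aI\le h+cE$ and

$$aI=h+cE-\alpha I^2+O(I^3).$$

Substituting into $S_E=g(E)-(S_E)_-$, we obtain

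$$DE+O(E^2)-a(S_E)_-=(a-b)h+\alpha bI^2+O(I^3),\tag{A4}$$

where $E\,(S_E)_-=0$. It follows that $E=O(h)$ and $I\asymp h$.

In $\mathcal Q_-$ the right side of Eq. (A4) is positive and of order $h(a-b+h)$, so $E$ and $S_E=g(E)$ have this order. In $\mathcal Q_+$ it is negative, so $E=0$. The stated expansions follow.

*Stability.* Let $x_0$ be any fixed point. It suffices to find $T_0$ such that, for small $h$, every trajectory halves its distance from $x_0$ at some time $t\le T_0$. Iteration and the Lipschitz bound on $F$ then give Eq. (3), and with it uniqueness.

Suppose there is no such $T_0$. Then there are fields $h_j\to0$ and trajectories with initial distances $\ell_j>0$ that stay farther than $\ell_j/2$ from their fixed points until time $j$. Pass to a subsequence along which the weights, the initial points and $\ell_j$ converge.

If $\lim\ell_j>0$, we obtain a trajectory at $h=0$ that stays away from the only fixed point. By the Poincaré-Bendixson theorem, there is a periodic orbit in the square. It must enclose a fixed point, which is impossible because the origin is a corner.

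If $\ell_j\to0$, set $z=(x-x_0)/\ell_j$. Pass to a further subsequence along which

$$h_j/\ell_j\to\hat h,\qquad S_E^0/\ell_j\to s_E,\qquad S_I^0/\ell_j\to s_I,$$

with infinite limits allowed. Near the origin, $F$ differs from $-\alpha x+((S_E)_+,(S_I)_+)$ by a function with Lipschitz constant $O(h+|x|)$. By the Arzelà-Ascoli theorem, there is a limiting trajectory with $|z(t)|\ge1/2$ for all $t\ge0$ and

$$\dot z_1=-\alpha z_1+\psi_{s_E}(v),\qquad \dot z_2=-\alpha z_2+\psi_{s_I}(w).$$

Here $v=az_1-bz_2$, $w=cz_1-dz_2$ and $\psi_s(v)=(s+v)_+-s_+$, with $\psi_\infty(v)=v$ and $\psi_{-\infty}=0$.

We claim that eventually $\psi_{s_I}(w)=w$. This is clear if $s_I=\infty$. Otherwise $\hat h<\infty$, because $S_I^0\asymp h$. The inequality $\dot S_I\ge\alpha(h-S_I)-d(S_I)_+$ passes to the limit $\hat S=s_I+w$. Thus $\hat S$ increases at rate at least $\alpha\hat h$ while it is negative, and cannot leave $[0,\infty)$. If it stayed negative forever, we would have $\hat h=s_I=0$, $\dot z_2=-\alpha z_2$ and $0\le cz_1\le dz_2$. This would give $z\to0$, so the claim holds.

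Now put $\eta=Dz_1$, $\psi=\psi_{s_E}(v)$ and $\chi=v-\psi$. Since $bw=\eta+dv$, we eventually have

$$\dot v=-a\chi-\eta,\qquad \dot\eta=-\alpha\eta+D\psi.$$

Both $\psi$ and $\chi$ lie between $0$ and $v$. Consider the Lyapunov function of Lur'e type [13]

$$V=\Lambda\Big(\frac{\eta^2}2+D\int_0^v\psi_{s_E}\Big)+\frac{v^2}2-v\eta.$$

Direct differentiation gives

$$\dot V\le-(\Lambda\alpha-1)\eta^2-\min(a,D)\,v^2+(1+a+\alpha)|v\eta|.$$

For large $\Lambda$ we have $V\asymp v^2+\eta^2$ and $\dot V\le-\kappa V$. Hence $z\to0$, a contradiction. ∎

### B. Moments: proof of Lemma 2

Choose $T_1$ so that the factor in Eq. (3) is at most $1/4$ at time $T_1$. Start the process at a given state. Comparing it with the deterministic trajectory by Gronwall's inequality gives

$$|Y(T_1)|\le\tfrac14|Y(0)|+K\sup_{t\le T_1}|M(t)|,$$

where $M$ is the martingale part of $X$.

The quadratic variation of $M$ is the number $J$ of jumps. It increases at rate at most $K(\theta+|Y(0)|+J)$. Comparison with a linear birth process bounds its moment of order $p/2$ by $K(1+\theta+|Y(0)|)^{p/2}$. The Burkholder-Davis-Gundy and Young inequalities then yield

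$$\big\langle|Y(T_1)|^p\,\big|\,X(0)\big\rangle\le\tfrac12|Y(0)|^p+K(1+\theta)^{p/2}.$$

Averaging over the stationary law proves the lemma. ∎

### C. Correlation functions: proof of Theorem 1

Write $nF(X/n)=AY+G(Y)$, so that $G(0)=0$. Neither input changes sign in the ball $|Y|\le\kappa m$. We use Taylor's formula and $m\le n$ if $|Y|+|Y'|\le\kappa m$, and the Lipschitz bound otherwise. This gives

$$|G(Y)-G(Y')|\le K|Y-Y'|\,\frac{|Y|+|Y'|}{m}.\tag{A5}$$

Let $H(t)=\mathrm{Cov}\big(G(Y(t)),X(0)\big)$. Since $\dot C=AC+H$,

$$C(t)=e^{At}\sigma+\int_0^te^{A(t-s)}H(s)\,\mathrm ds.\tag{A6}$$

By Lemma 2 and Eq. (A5), $|H|\le K\theta^{3/2}/m\le K\varepsilon\theta$.

Stationarity of the second moments reads

$$A\sigma+\sigma A^{\mathsf T}+H(0)+H(0)^{\mathsf T}+\mathrm{diag}(\langle q_E\rangle,\langle q_I\rangle)=0.$$

Also $(q_E,q_I)=2\alpha nx_0+O(|Y|)$. Subtracting Eq. (4) and using the uniform stability of $A$, we get $|\sigma-\sigma_0|\le K\varepsilon\theta$. With Eq. (A6), this proves the first assertion.

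In $\mathcal Q_-$ we have $\sigma_0/\theta=\sigma_*+O(h)$, where

$$\sigma_*=\int_0^\infty e^{A_*s}B_*e^{A_*^{\mathsf T}s}\,\mathrm ds,\qquad B_*=\frac{2\alpha}{D}\,\mathrm{diag}(a-b,\ c-d).$$

The matrix $\sigma_*$ is positive definite, because $c>d$ and $(0,1)$ is not an eigenvector of $A_*$. Hence $|\sigma^{-1}|\le K/\theta$, and Eq. (A6) gives the second assertion. ∎

### D. Response functions: proof of Theorem 2

*Upper bound.* Couple the stationary process $X$ and the perturbed process $X+\delta$ so that each transition occurs jointly at the smaller of its two rates. Then $\delta$ makes unit jumps at rate at most $K|\delta|$. Consequently,

$$\langle|\delta(t)|^2\rangle\le K,\qquad\langle|\delta(t)-\delta(0)|\rangle\le Kt.\tag{A7}$$

By Lemma 2, a population is fully active with probability $O(1/n)$, so $R(0)=\mathbb 1+O(1/n)$. Each column $\langle\delta\rangle$ of $R$ satisfies

$$\frac{\mathrm d}{\mathrm dt}\langle\delta\rangle=A\langle\delta\rangle+\langle G(Y+\delta)-G(Y)\rangle.\tag{A8}$$

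By Eq. (A5), the last term is $O(\sqrt\theta/m)$. This proves the bound.

*Converse.* In Eq. (A8), replacing $\delta(t)$ by the unit vector of the perturbed population costs $O(t+1/n)$, by Eq. (A7) and the Lipschitz bound. Since $X$ is stationary, it follows that

$$R(t)=\mathbb 1+t\dot R(0)+O(t^2+1/n).$$

The hypothesis therefore implies $\dot R(0)-A_*\to0$.

In $\mathcal Q_-$ we use $0\le r_E(k,l)-r_E(k,l+1)\le\min(b,u_+)$. It gives

$$|\dot R_{EI}(0)|\le b-\tfrac b2\Pr(u\le b/2).$$

In $\mathcal Q_+$ we use $r_E(k+1,l)-r_E(k,l)\ge-f(S_E)$. This increment tends to $a$ at $X=0$, and $\langle f(S_E)\rangle\to0$ by Lemma 2. Hence

$$\dot R_{EE}(0)\ge-\alpha+a\Pr(X=0)-o(1).$$

The hypothesis thus forces

$$\Pr(u\le b/2)\to0\ \text{ in }\mathcal Q_-,\qquad\Pr(X=0)\to0\ \text{ in }\mathcal Q_+.\tag{A9}$$

Suppose that $\varepsilon$ is bounded away from zero along a subsequence. We may assume that the weights converge and that $\theta$ is bounded or tends to infinity. In the rest of this proof, constants may depend on the subsequence.

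*Case 1: $\theta$ is bounded.* By Lemma 2, $X$ lies in a fixed finite set with probability at least $1/2$. From there, all neurons become quiescent within unit time, with no activation, with probability at least $\kappa$. So $\Pr(X=0)\ge\kappa$. This contradicts Eq. (A9) in $\mathcal Q_+$, and also in $\mathcal Q_-$ when $\theta\le b/2$.

When $\theta>b/2$, fix an integer $k_1$ with $Dk_1\ge d\theta+1$. Starting from $0$, activate $k_1$ excitatory neurons, and then activate inhibitory neurons until $u\le b/2$. Equation (A1) gives $nS_I\ge1/b$ before each inhibitory step. This path has bounded length, its rates are bounded below, and the total jump rate along it is bounded above. Thus $\Pr(u\le b/2)\ge\kappa$, again contradicting Eq. (A9).

*Case 2: $\theta\to\infty$.* This can occur only in $\mathcal Q_-$, and $m/\sqrt\theta$ is bounded. By Eq. (A9) and Lemma 2, both inputs are positive with probability tending to one. On that convex set $|G|\le K|Y|^2/n$, and elsewhere $|G|\le K|Y|$. Hence $\langle|G|\rangle=o(\sqrt\theta)$.

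Let $\zeta=Y/\sqrt\theta$, whose moments are bounded. Let $\varphi$ be the characteristic function of a subsequential limit. Expanding $\langle\mathcal Le^{i\xi\cdot\zeta}\rangle=0$ to second order gives

$$(A_*^{\mathsf T}\xi)\cdot\nabla\varphi(\xi)=\tfrac12\,\xi^{\mathsf T}B_*\xi\ \varphi(\xi).$$

Integrating along the curve $e^{A_*^{\mathsf T}s}\xi$, which tends to zero, yields $\varphi(\xi)=\exp(-\xi^{\mathsf T}\sigma_*\xi/2)$. The limit is a nondegenerate Gaussian. Since $u/\sqrt\theta=m/\sqrt\theta+a\zeta_1-b\zeta_2$, the probability of $u<0$ stays bounded away from zero. This contradicts Eq. (A9). ∎

### E. Rare excitatory spikes

From now on the weights lie in $\mathcal Q_+$ and $\theta$ is large. Put $\rho=\langle k\rangle>0$, so that $\langle r_E\rangle=\alpha\rho$. To invert $\sigma$, we need estimates relative to this exponentially small number.

**Lemma 3.** *There is $\lambda>0$ such that, for each integer $p\ge1$,*

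$$\rho\le Ke^{-\kappa\theta},\qquad\langle r_Ee^{\lambda u}\rangle\le K\rho,$$

$$\langle k^pe^{\lambda u}\rangle\le K\rho/\theta,\qquad\langle k^p\rangle=\rho\,\big(1+O(1/\theta)\big).$$

*Proof.* We first show that $u$ has negative drift near and above threshold. On the set $S_E\ge0$ we have $I\le(aE+h)/b$, and Eqs. (A1) and (A2) give

$$\dot S_E=-DE-(b-a)h+O\big((E+h)^2\big).$$

We use this near the origin, and Eq. (A3) with compactness away from it. Together they give $\dot S_E\le-\kappa(h+E+I)$ whenever $S_E\ge0$.

A state with $S_E<0$ is brought to $S_E=0$ by lowering $I$ by $|S_E|/b$. By the Lipschitz bound, after decreasing $\kappa$,

$$\mathcal Lu\le-\kappa W\qquad\text{whenever }u\ge-\kappa W.$$

We now use exponential test functions, as in Hajek's drift method [14]. The jumps of $u$ have size at most $b$ and total rate at most $KW$. For small fixed $\lambda$ and $\gamma\in\{\lambda,2\lambda\}$, Taylor's formula gives

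$$\mathcal Le^{\gamma u}\le-\kappa We^{\gamma u}+Ke^{-\kappa W}\mathbf 1_{u<0}.\tag{A10}$$

The last term accounts for the states with $u<-\kappa W$. Averaging gives $\langle e^{\lambda u}\rangle\le Ke^{-\kappa\theta}$. Since $r_E\le u_+\le Ke^{\lambda u}$, the bound on $\rho$ follows.

Set $U=\langle r_Ee^{\lambda u}\rangle$ and $P_p=\langle k^pe^{\lambda u}\rangle$. We have

$$\mathcal L(k^pe^{\lambda u})\le k^p\mathcal Le^{\lambda u}+K(1+k)^{p-1}r_Ee^{\lambda u}.$$

Because $r_E\le KW$, half of the negative term from Eq. (A10) absorbs the last term once $k$ exceeds a constant. Also $k^pe^{-\kappa W}\le Kk$. Averaging gives

$$\theta P_p\le K(\rho+U).\tag{A11}$$

Next take $\phi=(e^{2\lambda u}-e^{2\lambda(1+b)})_+$. For $u\le1$ we have $\mathcal L\phi=0$. For $u\ge1+2b$ we have $\mathcal L\phi\le-\kappa\theta e^{2\lambda u}$. Between these values,

$$\mathcal L\phi\le KW\le K(\theta+k)\le K(\theta r_E+ke^{\lambda u}).$$

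The last step holds because either $k\le n/2$, in which case $r_E\ge\kappa$, or $\theta\le2k$. Averaging gives

$$\langle e^{2\lambda u}\mathbf 1_{u\ge1+2b}\rangle\le K(\rho+P_1/\theta),$$

and hence $U\le K(\rho+P_1/\theta)$. Combined with Eq. (A11), this yields $U\le K\rho$ for large $\theta$, and then $P_p\le K\rho/\theta$.

Finally, let $(k)_p$ denote the falling factorial. For $p\ge1$, stationarity of $(k)_{p+1}$ gives

$$\alpha\langle(k)_{p+1}\rangle=\langle r_E(k)_p\rangle\le KP_p.$$

Expanding $k^p$ in falling factorials proves the last assertion. ∎

### F. Fluctuation-dissipation relations: proof of Theorem 3

Write $Y=(k,y)$ with $y=l-nI_0$. We introduce the probability average weighted by the initial excitatory count,

$$[\phi]_t=\rho^{-1}\big\langle k(0)\,\phi(X(t))\big\rangle.$$

Hölder's inequality and Lemma 3 give $[k^p]_t\le K$. We have

$$\frac{\mathrm d}{\mathrm dt}[\phi]_t=[\mathcal L\phi]_t,\qquad[\alpha\phi-\mathcal L\phi]_0=\frac{\langle r_E\phi\rangle}\rho.\tag{A12}$$

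The first identity holds for every $\phi$. The second holds for functions of $y$ alone, and follows from $\langle\mathcal L(k\phi)\rangle=0$.

*Inhibition at the time of a spike.* Let $y_*=nS_E^0/b<0$. By Lemma 1,

$$y_*^2/n=2N\Sigma_0^2(1-a/b)^2\big(1+O(h)\big).$$

We have $y=y_*+(ak-u)/b$, and $r_E$ vanishes unless $u>0$. Lemma 3 therefore gives $\langle r_Ey_+^4\rangle\le K\rho$ and $\langle r_E(y-y_*)^2\rangle\le K\rho$. In particular,

$$\langle r_Ey^2\rangle=\alpha\rho\,\big(y_*^2+O(\theta)\big).\tag{A13}$$

*Moments after a spike.* For $y\ge0$ we have $\mathcal Ly\le ck-\alpha y$. In all states, $q_I\le K(\theta+k+y_+)$. Taylor's formula and Young's inequality give

$$\mathcal Ly_+^4\le4y_+^3(ck-\alpha y)+K(1+y_+^2)q_I\le-\alpha y_+^4+K(\theta^2+k^4).$$

Using Eq. (A12), and then $y\ge-K\theta$, we obtain

$$[y_+^4]_t\le K\theta^2,\qquad[|Y|^3]_t\le K\theta^3.\tag{A14}$$

*The nonlinear drift.* In $\mathcal Q_+$ we have $G_E=r_E$. Rectification changes $r_I$ by at most

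$$\omega=n(S_I)_-\le(dy-nS_I^0)_+\le K\min(y_+,\ y_+^4/\theta^3).$$

Expanding $(n-l)\tanh S_I$ about the fixed point gives

$$G_I=\frac{d\,y^2}{n}+O\Big(\frac{k|y|+h|Y|^2}{n}+\frac{|Y|^3}{n^2}+\omega\Big).\tag{A15}$$

Now $\mathcal Ly^2=2y(A_{IE}k+A_{II}y+G_I)+q_I$, with $A_{II}=-a+O(h)$. Equations (A14) and (A15) imply

$$[\mathcal Ly^2]_t=-2a[y^2]_t+O(\theta+h\theta^2).$$

Both identities in Eq. (A12), together with Eq. (A13), then give

$$[y^2]_t=\frac{\alpha}{2a+\alpha}\,y_*^2\,e^{-2at}+O(\theta+h\theta^2).$$

Substituting into Eq. (A15), we find

$$[G_I]_t=a\Gamma N\Sigma_0^2\,e^{-2at}+O(h+nh^3+1/\theta).\tag{A16}$$

*The matrix $H$.* Put $\nu=(1+nh^2)(h+\theta^{-1/2})$, which has the order of the error term in Eq. (6).

Lemma 3 and Eq. (A10) give $[r_E]_t\le K[e^{\lambda u}]_t\le K/\theta$ and $\langle r_E^2\rangle\le K\rho$. Lemma 2 and Eq. (A15) give $\langle G_I^2\rangle^{1/2}\le K(h+1/\theta)$. For the first column of $H$ we use $H_{iE}=\rho([G_i]_t-\langle G_i\rangle)$, and for the second the Cauchy-Schwarz inequality. The result is

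$$H_{EE}=O(\rho/\theta),\qquad H_{EI}=O(\sqrt{\rho\theta}),\qquad H_{II}=O(\nu),$$

$$H_{IE}=\rho\,\big(a\Gamma N\Sigma_0^2e^{-2at}+O(\nu)\big).$$

*Inversion of $\sigma$.* Lemma 3 gives $\sigma_{EE}=\rho(1+O(1/\theta))$. Equation (A14) gives $\sigma_{EI}=\rho([y]_0-\langle y\rangle)=O(\rho\theta)$. Since $\sigma_0=\mathrm{diag}(0,\alpha nI_0/|A_{II}|)$, Theorem 1 gives $\sigma_{II}\asymp\theta$.

Because $\rho$ is exponentially small, $(\sigma^{-1})_{EE}=\rho^{-1}(1+O(1/\theta))$, and the other entries of $\sigma^{-1}$ are $O(1)$. Therefore

$$H(t)\sigma^{-1}=a\Gamma N\Sigma_0^2\,e^{-2at}\begin{pmatrix}0&0\\1&0\end{pmatrix}+O(\nu).$$

We insert this into Eq. (A6). The second column of $e^{At}$ is $(0,e^{-at}+O(h))$, and

$$a\int_0^te^{-a(t-s)}e^{-2as}\,\mathrm ds=e^{-at}-e^{-2at}.$$

This gives Eq. (6) with $e^{At}$ in place of $R(t)$. Theorem 2 completes the proof. ∎

### G. Recording time: proof of Theorem 4

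The formula for the responses follows from Theorem 2 and the form of $A_*$.

Let $l^0$ be the inhibitory process with $k$ held at zero. Its law does not depend on $c$. Couple $l$ and $l^0$ as in Appendix D, and take a stationary law of the coupled process. The rate $r_I(0,l)$ is nonincreasing in $l$, and $0\le r_I(k,l)-r_I(0,l)\le ck$. Hence

$$\mathcal L|l-l^0|\le-\alpha|l-l^0|+ck,$$

which gives $\Pr(l\ne l^0)\le c\rho/\alpha$.

If $(k,l)=(0,l^0)$ at time zero, the equality persists until an excitatory neuron is activated. The expected number of such activations in $[0,\tau]$ is $\alpha\rho\tau$. The trajectories $(k,l)$ and $(0,l^0)$ therefore differ with probability at most $\rho(1+c/\alpha+\alpha\tau)$. Applying this to both networks and using Lemma 3 proves the claim. ∎
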